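# Loads or Powers: Local Pareto-Optimal SIR Assignment on Planar Cellular Lattices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The load-spillage characterization reaches the spectral-radius boundary of the feasible SIR region using only local information. So does fixing the powers. This paper asks whether there is a third way. We consider wrap-around planar lattices with finite-range interference, in which every cell applies the same arbitrary function to the channel states within distance $R$. Suppose that this rule reaches the boundary in every configuration of arbitrarily large networks, and that one admissible state is *regular*, a generic condition. We prove that the rule is a load-spillage assignment with loads computed within distance $R$, or a power assignment with powers computed within distance $R$. Rules of a third kind exist on a line, and in the plane when the algebraic part of regularity is dropped.**

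**The classification has a consequence for interference. Over a finite and sufficiently rich set of states, any fixed rule as above, scaled to spectral radius $\rho$, has worst-case rise over thermal of order $(1-\rho)^{-1}$ in one of the uplink and the dual downlink, and of order $(1-\rho)^{-3}$ in the other.**

## I. Introduction

Whether a vector $\boldsymbol\gamma$ of Signal-to-Interference Ratios (SIR) can be supported in a cellular network is decided by the spectral radius of $\mathbf{GD}(\boldsymbol\gamma)$, where $\mathbf G$ is the normalized gain matrix and $\mathbf D(\boldsymbol\gamma)=\operatorname{diag}(\boldsymbol\gamma)$ [2]. This number depends on every gain in the network. Nevertheless, two local formulas make it exactly $\rho$:

$$\boldsymbol\gamma=\rho\,\mathbf s/(\mathbf G^T\mathbf s),\qquad\qquad \boldsymbol\gamma=\rho\,\mathbf p/(\mathbf G\mathbf p).\tag{1}$$

Here division is componentwise, and $\mathbf s,\mathbf p$ are arbitrary positive vectors. The second formula is the classical description by powers. The first is the load-spillage characterization of Hande, Rangan, Chiang and Wu [1], later extended to femtocells in [3]. It keeps every iterate of their utility-maximizing Algorithm 3 on the Pareto-optimal boundary.

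These works show that (1) is sufficient for local operation, but not whether it is necessary. Cells could exchange messages for many rounds, use loads in one region and powers in another, or compute something unrelated to either. Every boundary point has both forms in (1), since Perron vectors always exist. However, Perron vectors generally depend on the whole network. Our question is whether a local rule that always reaches the boundary must be computing one of them locally.

We have not found this question in the literature. The closest work lies outside power control.

In matrix analysis, a formula that guarantees feasibility is a G-function. Hoffman and Varga [4] studied the entries on which such a function must depend, and Carlson and Varga [5] studied the minimal ones, which include weighted row and column sums. That work concerns general matrices rather than overlapping neighborhoods on a lattice. Protasov and Voynov [6] characterized positively irreducible nonnegative semigroups of constant spectral radius, a one-dimensional relative of our problem. There, row-stochastic and column-stochastic matrices are only the two extremes of a range of possibilities.

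In spectral theory, Baker, Loss and Stolz [7] showed, for Neumann problems on suitable domains, that if the ground state energy does not depend on the position of a potential, then the ground state is constant outside its support. Their operators are self-adjoint, so no choice between left and right arises. From Kuchment and Vainberg [8] we borrow two ideas: an irreducible Fermi curve forces finite support, and supporting lines constrain that support.

Our main results are the following.

- *Only two types of rule exist.* On a planar lattice with a regular state, a local rule that always reaches the boundary has one of the forms (1), with $\mathbf s$ or $\mathbf p$ local of the same radius (Theorem 1). No continuity is assumed, and cells may hold any number of mobiles.
- *The main hypotheses are needed.* Regularity consists of a drift condition and the irreducibility of a polynomial. If the polynomial factors, or the network is a line, other rules can exist (Theorem 2).
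- *Local Pareto-optimality has a cost.* Over a finite rich set of states, the worst-case rise over thermal (ROT) of a fixed rule has exponent 3 in one link direction and exponent 1 in the other (Theorem 3). Over a rich set, the two types cannot be joined by a transition zone of bounded width (Corollary 1).

Section II describes the model. Section III proves the classification by placing two perturbations far apart in a homogeneous network. Section IV constructs the exceptional rules, Section V treats ROT, and Section VI concludes. Three supporting lemmas are proved in the Appendices.

## II. Local Rules and Pareto-Optimality

### A. System Setup

Base stations (BS) occupy the torus $(\mathbb Z/L\mathbb Z)^2$, with $L$ large. Fix a finite set $\mathcal N=-\mathcal N\subset\mathbb Z^2\setminus\{0\}$ of interfering neighbors that contains the unit vectors $e_1,e_2$, and put $\mathcal N_0=\mathcal N\cup\{0\}$. Write $|x|$ for the maximum norm and $Q_R=\{x:|x|\le R\}$.

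A *profile* is a vector $h\in(0,\infty)^{\mathcal N}$. Mobile station (MS) $j$ is served by BS $\sigma_j$ and has a profile $h^j$. Its normalized gain to BS $x$ is $H_{xj}=h^j_{x-\sigma_j}$, which is zero when $x-\sigma_j\notin\mathcal N_0$. As in [1], we set $h^j_0=\theta$, where $\theta=0$ for an orthogonal uplink and $\theta=1$ otherwise. Then

$$G_{ij}=H_{\sigma_i j}\quad(i\ne j),\qquad G_{ii}=0,$$

and $\mathbf G$ is irreducible.

The *state* of a cell consists of the finite, nonempty list of profiles of its MSs and an arbitrary label. The label may hold utilities, initial loads or random bits. Let $\Omega$ be a set of admissible states. A *configuration* is any assignment of states in $\Omega$ to the cells.

### B. Local Rules

A positive vector indexed by the MSs is *$R$-local* if its entries in cell $y$ are a function of the states in $y+Q_R$, and this function is the same for all $y$ and $L$. It is *local* if it is $R$-local for some $R$.

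A *rule* is a local SIR vector $\boldsymbol\gamma$. Any fixed number of rounds of message passing, with the same program in each cell, defines a rule. Rules can also be evaluated on configurations of $\mathbb Z^2$.

A rule is *$\rho$-optimal* if, for infinitely many $L$, every configuration satisfies $\rho(\mathbf{GD}(\boldsymbol\gamma))=\rho$. This equation describes the Pareto-optimal boundary $\partial\mathbf B_\rho$ of [1]. A rule is of *load type* if the first formula in (1) holds in all configurations for some local $\mathbf s$. It is of *power type* if the second holds for some local $\mathbf p$. By the Perron–Frobenius theorem, both types are $\rho$-optimal.

Dividing $\boldsymbol\gamma$ by $\rho$, we take $\rho=1$ in the proofs. It is convenient to work with cells rather than MSs. Define

$$\beta_j=\frac{\gamma_j}{1+\theta\gamma_j},\qquad A_{xy}=\sum_{j:\sigma_j=y}H_{xj}\beta_j.\tag{2}$$

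The entry $A_{xy}$ is positive for $x-y\in\mathcal N$ and zero for $x-y\notin\mathcal N_0$. For an $R$-local rule, column $y$ depends only on the states in $y+Q_R$.

*Lemma 1:* On a torus or on $\mathbb Z^2$:

(a) Positive solutions of $\boldsymbol\gamma=\mathbf p/\mathbf{Gp}$ and of $\mathbf{Aq}=\mathbf q$ correspond through $\mathbf q=\mathbf{Hp}$ and $p_j=\beta_jq_{\sigma_j}$.

(b) Positive solutions of $\boldsymbol\gamma=\mathbf s/\mathbf G^T\mathbf s$ and of $\boldsymbol\ell^T\mathbf A=\boldsymbol\ell^T$ correspond through $\ell_y=\sum_{\sigma_j=y}s_j$ and $s_j=\beta_j(\mathbf H^T\boldsymbol\ell)_j$.

In particular, on a torus, $\rho(\mathbf{GD}(\boldsymbol\gamma))=1$ if and only if $\rho(\mathbf A)=1$.

*Proof:* Since $(\mathbf{Gp})_j=(\mathbf{Hp})_{\sigma_j}-\theta p_j$, the first equation in (a) is equivalent to $p_j=\beta_j(\mathbf{Hp})_{\sigma_j}$. Substitution gives both directions of (a). Part (b) follows in the same way from $(\mathbf G^T\mathbf s)_j=(\mathbf H^T\boldsymbol\ell)_j-\theta s_j$. The last claim follows from the Perron–Frobenius theorem. ■

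### C. Regular States

Associate with a profile $h$ the Laurent polynomial

$$F_h(X)=\sum_{z\in\mathcal N}h_z(1-X^z),\qquad X^z=X_1^{z_1}X_2^{z_2}.$$

The profile is *regular* if its *drift* $\sum_z h_z z$ is nonzero and $F_h$ is irreducible in $\mathbb C[X_1^{\pm1},X_2^{\pm1}]$. A state is *uniform* if all its MSs have the same profile. It is *regular* if, in addition, that profile is regular. The next lemma is proved in Appendix A.

*Lemma 2:* For every $\mathcal N$, almost every profile is regular. For the six neighbors $\pm e_1,\pm e_2,\pm(e_1-e_2)$ of the hexagonal layout, every profile with nonzero drift is regular.

## III. The Load-Power Dichotomy

***Theorem 1:*** Suppose that $\Omega$ contains a regular state. Then every $R$-local $\rho$-optimal rule is of load type with an $R$-local $\mathbf s$, or of power type with an $R$-local $\mathbf p$.

*Remarks:*

1) Nothing is assumed about the other states. The set $\Omega$ may have two elements, or it may contain all positive gains.

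2) The type belongs to the rule. It cannot vary with the configuration or from one region to another.

Throughout this section, fix a 1-optimal $R$-local rule and a regular state $o$ with profile $h$. For a function $f$ on $\mathbb Z^2$, write $\check f(x)=f(-x)$ and $\hat f(X)=\sum_xf(x)X^x$.

### A. Perturbations of a Homogeneous Network

When all cells are in state $o$, the matrix (2) is $A^0_{xy}=a(x-y)$, where $a$ is proportional to $h$ on $\mathcal N_0$. Optimality forces $\sum_za(z)=1$. Thus $a$ is the step distribution of a random walk with nonzero drift. With $k=\delta_0-a$, the polynomial $\hat k$ is a positive multiple of $F_h$.

Let $g=\sum_{n\ge0}a^{*n}$ be the Green function of this walk, and let $\Gamma_{xy}=g(x-y)$. The following standard estimates are proved in Appendix B.

*Lemma 3:* The function $g$ is finite, $k*g=\delta_0$, and $g(x)\to0$ as $|x|\to\infty$. Moreover, $g(x)\le Ce^{-t\cdot x-\varepsilon|x|}$ for some $t\in\mathbb R^2$ and $C,\varepsilon>0$.

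Call a configuration of $\mathbb Z^2$ *finite* if all but finitely many cells are in state $o$. For such a configuration, $\mathbf V=\mathbf A-\mathbf A^0$ has finitely many nonzero entries.

*Lemma 4:* For each finite configuration there are unique vectors $\mathbf q,\boldsymbol\ell$ tending to 1 at infinity with $\mathbf{Aq}=\mathbf q$ and $\boldsymbol\ell^T\mathbf A=\boldsymbol\ell^T$. Both are positive. The finitely supported vectors $\mathbf u=\mathbf{Vq}$ and $\mathbf v=\mathbf V^T\boldsymbol\ell$ satisfy

$$\mathbf q=\mathbf 1+\boldsymbol\Gamma\mathbf u,\qquad \boldsymbol\ell=\mathbf 1+\boldsymbol\Gamma^T\mathbf v,\qquad \mathbf 1^T\mathbf u=\mathbf 1^T\mathbf v=0.\tag{3}$$

*Proof:* Choose a box $W\ni0$ such that $\mathbf V$ is supported in $W\times W$. Place the configuration on a large torus on which the rule is optimal. Let $\mathbf q^L$ be the right Perron vector, with $q^L_0=1$.

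The inequalities $q^L_x\ge A_{xy}q^L_y$ give $C^{-1}\le q^L_x\le C$ on $W$, with $C$ independent of $L$. Outside $W$, each entry is an average of its neighbors. By the maximum principle, the same bounds hold everywhere. Summing $(\mathbf I-\mathbf A^0)\mathbf q^L=\mathbf V\mathbf q^L$ over the torus gives $\mathbf 1^T\mathbf V\mathbf q^L=0$.

A pointwise subsequential limit $\mathbf q$ has the same bounds and satisfies $\mathbf{Aq}=\mathbf q$ and $\mathbf 1^T\mathbf{Vq}=0$. The vector $\mathbf q-\boldsymbol\Gamma\mathbf{Vq}$ is bounded and fixed by $\mathbf A^0$. Bounded harmonic functions of an irreducible random walk on $\mathbb Z^2$ are constant [9, §24], so this vector is constant. The constant is positive because $\boldsymbol\Gamma\mathbf{Vq}\to0$ at infinity. Rescale it to 1.

For uniqueness, suppose that $\mathbf{Af}=\mathbf f$ and $\mathbf f\to0$. Then $\mathbf f/\mathbf q$ tends to zero and is harmonic for the irreducible stochastic matrix $A_{xy}q_y/q_x$. The maximum principle gives $\mathbf f=0$.

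The same argument applied to $\mathbf A^T$ gives $\boldsymbol\ell$. ■

### B. Two Distant Perturbations

The next lemma is the central step. Optimality forces the interaction between two distant perturbations to vanish. To leading order, this interaction pairs the right vector of each perturbation with the left vector of the other.

*Lemma 5:* For any two finite configurations $\omega_1,\omega_2$, at least one of $\mathbf q(\omega_1)-\mathbf 1$ and $\boldsymbol\ell(\omega_2)-\mathbf 1$ has finite support.

*Proof:* Use subscripts 1 and 2 for the objects of Lemma 4. Choose one box $W$ with both $\mathbf V_1$ and $\mathbf V_2$ supported in $W\times W$. A superscript $x$ denotes translation by $x$.

For large $|x|$, combine the perturbations $\omega_1$ and $\omega_2^x$ into one finite configuration. No window $y+Q_R$ meets both, so its matrix is $\mathbf A^0+\mathbf V_1+\mathbf V_2^x$. Let $\mathbf q$ be its right vector, and put $\mathbf U_1=\mathbf V_1\mathbf q$ and $\mathbf U_2=\mathbf V_2^x\mathbf q$. By (3),

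$$\mathbf q=\mathbf 1+\boldsymbol\Gamma\mathbf U_1+\boldsymbol\Gamma\mathbf U_2,\qquad \mathbf 1^T\mathbf U_1+\mathbf 1^T\mathbf U_2=0.\tag{4}$$

*Step 1: An exact identity.* Using (3) for $\omega_1$ and then (4),

$$\mathbf 1^T\mathbf U_1=(\boldsymbol\ell_1-\boldsymbol\Gamma^T\mathbf v_1)^T\mathbf U_1=\mathbf v_1^T(\mathbf q-\boldsymbol\Gamma\mathbf U_1)=\mathbf v_1^T\boldsymbol\Gamma\mathbf U_2.$$

The corresponding identity holds for $\mathbf U_2$. Adding the two gives

$$\mathbf v_1^T\boldsymbol\Gamma\mathbf U_2+(\mathbf v_2^x)^T\boldsymbol\Gamma\mathbf U_1=0.\tag{5}$$

*Step 2: Replacing the sources by those of the isolated perturbations.* The map $\mathbf I-\mathbf V_1\boldsymbol\Gamma$ is invertible on $\mathbb R^W$. Indeed, if $\mathbf w=\mathbf V_1\boldsymbol\Gamma\mathbf w$, then $\mathbf f=\boldsymbol\Gamma\mathbf w$ tends to zero and is fixed by $\mathbf A^0+\mathbf V_1$. By Lemma 4, $\mathbf f=0$, and so $\mathbf w=0$.

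Equations (3) and (4) give

$$(\mathbf I-\mathbf V_1\boldsymbol\Gamma)(\mathbf U_1-\mathbf u_1)=\mathbf V_1\boldsymbol\Gamma\mathbf U_2,$$

and likewise for $\mathbf U_2$. Put $g_\pm=\max_{y,y'\in W}g(\pm x+y-y')$. With $C$ independent of $x$,

$$\|\mathbf U_1-\mathbf u_1\|\le Cg_-\|\mathbf U_2\|,\qquad \|\mathbf U_2-\mathbf u_2^x\|\le Cg_+\|\mathbf U_1\|.$$

Since $g_\pm\to0$, both $\mathbf U_i$ stay bounded. Substituting in (5) shows that

$$\Delta(x):=\mathbf v_1^T\boldsymbol\Gamma\mathbf u_2^x+(\mathbf v_2^x)^T\boldsymbol\Gamma\mathbf u_1=O(g_+g_-)=O(e^{-2\varepsilon|x|}).\tag{6}$$

The last estimate follows from Lemma 3, because the factors $e^{\pm t\cdot x}$ cancel.

*Step 3: Divisibility.* The formula for $\Delta$ makes sense for all $x$ and reads

$$\Delta=v_1*\check g*\check u_2+\check v_2*g*u_1.$$

Convolving with $k*\check k$ gives

$$k*\check k*\Delta=k*v_1*\check u_2+\check k*\check v_2*u_1.$$

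By (6), $\hat\Delta$ converges absolutely near $X=(1,1)$. In that neighborhood,

$$\hat k(X)\hat k(X^{-1})\hat\Delta(X)=\hat k(X)\hat v_1(X)\hat u_2(X^{-1})+\hat k(X^{-1})\hat v_2(X^{-1})\hat u_1(X).\tag{7}$$

The drift is nonzero, so $\hat k$ vanishes on a smooth real arc through $(1,1)$. For positive $X\ne(1,1)$,

$$\hat k(X)+\hat k(X^{-1})=\sum_za(z)(2-X^z-X^{-z})<0.$$

Thus $\hat k(X^{-1})\ne0$ on the punctured arc. By (7), $\hat v_2(X^{-1})\hat u_1(X)$ vanishes at infinitely many zeros of the irreducible polynomial $\hat k$. By Bézout's theorem, $\hat k$ divides $\hat u_1(X)$ or $\hat v_2(X^{-1})$.

In the first case, $u_1=k*w$ for a finitely supported $w$, and (3) gives $\mathbf q(\omega_1)-\mathbf 1=g*k*w=w$. In the second case, $\check v_2=k*w$, and $\boldsymbol\ell(\omega_2)-\mathbf 1=\check w$. ■

### C. Recovering the Loads or Powers

*Lemma 6:* Let the finite configurations $\omega,\omega'$ differ only at the origin.

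(a) If $\mathbf f=\mathbf q(\omega')-\mathbf q(\omega)$ has finite support, then $\operatorname{supp}\mathbf f\subseteq Q_R$.

(b) If $\mathbf f=\boldsymbol\ell(\omega')-\boldsymbol\ell(\omega)$ has finite support, then $\operatorname{supp}\mathbf f+\mathcal N_0\subseteq Q_R$.

*Proof:* Let $\mathbf A,\mathbf A'$ be the two matrices. Their difference is supported in columns $Q_R$ and rows $Q_R+\mathcal N_0$. Assume $\mathbf f\ne0$, and take a linear functional $\lambda$ that is injective on $\mathbb Z^2$. Let $y$ maximize $\lambda$ on $\operatorname{supp}\mathbf f$, and let $z$ maximize it on $\mathcal N$. Then $\lambda(z)>0$.

In case (a), $(\mathbf I-\mathbf A)\mathbf f=(\mathbf A'-\mathbf A)\mathbf q(\omega')$ is supported in $Q_R+\mathcal N_0$. By maximality, its entry at $y+z$ is $-A_{y+z,y}f_y\ne0$. Hence $\lambda(y)\le\max_{Q_R}\lambda$.

In case (b), $\mathbf f^T(\mathbf I-\mathbf A)=\boldsymbol\ell(\omega')^T(\mathbf A'-\mathbf A)$ is supported in $Q_R$. Its entry at $y+z$ is $-f_yA_{y,y+z}\ne0$. Hence $\lambda(y+z)\le\max_{Q_R}\lambda$.

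Letting $\lambda$ approach each of the four signed coordinate functionals proves both claims. ■

*Proof of Theorem 1:* By Lemma 5, either $\mathbf q-\mathbf 1$ has finite support for every finite configuration, or $\boldsymbol\ell-\mathbf 1$ does.

In the first case, put $p_j=\beta_jq_{\sigma_j}$. In the second, put $s_j=\beta_j\sum_{z\in\mathcal N_0}h^j_z\ell_{\sigma_j+z}$. By the uniqueness in Lemma 4, these definitions commute with translations. By Lemma 6, the chosen quantity is unaffected when one state outside $\sigma_j+Q_R$ is changed. Two finite configurations that agree on this window differ by finitely many such changes. We have therefore defined an $R$-local vector.

By Lemma 1, the corresponding formula in (1) holds in all finite configurations. At a given MS, that formula involves only a bounded window of states. Every such window occurs in a finite configuration, so the formula holds in all configurations. ■

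## IV. Rules of a Third Kind

We now show that irreducibility is more than a convenience of the proof. The model on a line is obtained by replacing $\mathbb Z^2$ with $\mathbb Z$.

***Theorem 2:*** Let $h$ have nonzero drift. Suppose that either

(a) the network is planar, $\mathcal N_0$ contains all lattice points of its convex hull, and $F_h$ is reducible; or

(b) the network is a line and $\mathcal N=\{\pm1,\pm2\}$.

Then there is a $\rho$-optimal rule of neither type on a two-element set $\Omega$ that contains the one-MS state with profile $h$.

Case (a) occurs with two tiers of hexagonal neighbors. Take $F_h=(1-P)(2+P)$, where $P$ is the generating function of a positive first-tier step distribution with nonzero drift.

*Proof:* We first find real Laurent polynomials $f,\chi,\varphi$ with the following properties:

- $F_h=f\chi$, where $\chi$ is not a monomial and has no zero on the unit torus;
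- $f(\mathbf 1)=\varphi(\mathbf 1)=0$ and $\chi(\mathbf 1)=1$;
- the exponents of $\varphi$ lie in the Newton polygon of $f$, and $f$ does not divide $\varphi$.

On the unit torus, $F_h$ vanishes only at $\mathbf 1$, and its gradient there is nonzero. In case (a), exactly one irreducible factor $f$ therefore vanishes at $\mathbf 1$. It is simple and, by uniqueness, may be taken real. Let $\varphi=X^\alpha-X^{\alpha'}$ for two distinct exponents of $f$. If $f$ divided $\varphi$, the real zero arc through $\mathbf 1$ would be a straight segment in the coordinates $\log X$. This is impossible, because $F_h$ is strictly concave in those coordinates.

In case (b), strict concavity gives a second positive root $t\ne1$. Take $f$ proportional to $(1-X)(1-X/t)$, and take $\varphi=1-X$.

*The rule.* Let $\mathsf F,\mathsf C,\mathsf E$ be the convolution matrices of $f,\chi,\varphi$. The Fourier series of $1/\chi$ converges absolutely, so $\|\mathsf C^{-1}\|_\infty$ is bounded uniformly in $L$.

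Let $o$ be the one-MS state with profile $h$. Let $\star$ be the state with one MS for each $j\in\mathcal N$, with profiles

$$h^j_z=h_z\,\frac{1+\delta_{jz}}{|\mathcal N|+1}.$$

These profiles are linearly independent and sum to $h$. Choose $K$ so that $Q_K$ contains $\mathcal N$ and the exponents of $\chi$. Let $\boldsymbol\Xi$ be the diagonal matrix with entry 1 at $x$ if all cells in $x+Q_K$ are in state $\star$, and entry 0 otherwise. For a small $\epsilon>0$, define

$$\mathbf M=(\mathsf F+\epsilon\boldsymbol\Xi\mathsf E)(\mathbf I+\epsilon\boldsymbol\Xi)\mathsf C.$$

Newton polygons add under multiplication, so $M_{xy}=0$ unless $x-y\in\mathcal N_0$. Each column is within $O(\epsilon)$ of the corresponding column of $\mathsf{FC}$. The two columns are equal when the cell is in state $o$. Hence $M_{yy}>0$, and there are unique $t_j>0$ with

$$-M_{y+z,y}=\sum_{\sigma_j=y}t_jh^j_z\qquad(z\in\mathcal N).$$

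Put

$$\lambda_y=\Big(M_{yy}+\theta\sum_{\sigma_j=y}t_j\Big)^{-1},\qquad \beta_j=\lambda_{\sigma_j}t_j,\qquad \gamma_j=\frac{\beta_j}{1-\theta\beta_j}.$$

This is a local rule, and $\mathbf I-\mathbf A=\mathbf M\mathbf D(\boldsymbol\lambda)$. The vector

$$\mathbf w=\mathsf C^{-1}(\mathbf I+\epsilon\boldsymbol\Xi)^{-1}\mathbf 1=\mathbf 1+O(\epsilon)$$

is positive and satisfies $\mathbf{Mw}=0$. The rule is therefore 1-optimal.

*Neither type.* On a large torus, put state $\star$ on $Q_K$ and state $o$ elsewhere. Then $\boldsymbol\Xi=\delta_0\delta_0^T$. Any local quantity is constant outside a box that does not depend on $L$. For large $L$, convolution identities between vectors supported in this box are identities of Laurent polynomials.

Suppose that the rule is of power type. By Lemma 1 and the uniqueness of Perron vectors, $\mathbf w$ is constant outside such a box. Since $\mathsf C\mathbf w=\mathbf 1-\frac{\epsilon}{1+\epsilon}\delta_0$, the polynomial $\chi$ divides a nonzero constant. This is a contradiction.

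Suppose that the rule is of load type. Then $\boldsymbol\ell^T\mathbf M=0$ for a positive $\boldsymbol\ell$ that is constant outside such a box. Cancelling the invertible factor $(\mathbf I+\epsilon\boldsymbol\Xi)\mathsf C$ gives $\boldsymbol\ell^T\mathsf F=-\epsilon\ell_0\delta_0^T\mathsf E$. Since $\mathbf 1^T\mathsf F=0$, it follows that $f$ divides $\varphi$, again a contradiction. ■

## V. Rise Over Thermal

For a load-spillage assignment, a weighted average of the ROT equals $1/(1-\rho)$. In a fixed network, each individual ROT is $O(1/(1-\rho))$ [1, Lemmas 4 and 5]. Theorem 1 lets us determine the worst case over large networks, for every local Pareto-optimal rule.

Let $b=\max_{z\in\mathcal N}\|z\|_1$. Call $\Omega$ *rich* if it contains a regular state and, for some $h_*>0$ and $\kappa>1$, a uniform state with each profile in $\{h_*\kappa^n:n\in\mathbb Z,\ |n|\le b\}^{\mathcal N}$. Allowing all gains in an interval, however short, gives a rich set. Every rich set has a finite rich subset.

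Fix a 1-optimal rule $\boldsymbol\gamma$ and operate it at $\rho\boldsymbol\gamma$, with $0<\rho<1$ and unit normalized noise. Define

$$\mathrm{ROT}_{\rm up}(\rho)=\sup\big\|(\mathbf I-\rho\,\mathbf{GD}(\boldsymbol\gamma))^{-1}\mathbf 1\big\|_\infty,$$

where the supremum is over all configurations of all large tori. Define $\mathrm{ROT}_{\rm down}$ for the dual downlink by replacing $\mathbf G$ with $\mathbf G^T$. Below, $\asymp$ means equality up to positive constants that depend on the rule and $\Omega$, but not on $\rho$ or $L$.

***Theorem 3:*** Let $\Omega$ be finite and rich. Every 1-optimal rule falls in exactly one row of Table I.

**TABLE I: Worst-case rise over thermal**

| Type | $\mathrm{ROT}_{\rm up}(\rho)$ | $\mathrm{ROT}_{\rm down}(\rho)$ |
|---|---|---|
| Load | $\asymp(1-\rho)^{-3}$ | $\asymp(1-\rho)^{-1}$ |
| Power | $\asymp(1-\rho)^{-1}$ | $\asymp(1-\rho)^{-3}$ |

*Proof:* Since $\Omega$ is finite, cells hold boundedly many MSs, and every local vector has entries $\asymp1$. By Theorem 1 the rule has a type.

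For load type, $\mathbf s$ is a left fixed vector of $\mathbf{GD}(\boldsymbol\gamma)$, and $\mathbf G^T\mathbf s$ is a right fixed vector of $\mathbf G^T\mathbf D(\boldsymbol\gamma)$. For power type, $\mathbf{Gp}$ is a right fixed vector of the first matrix, and $\mathbf p$ is a left fixed vector of the second. Let $\mathbf T$ be either matrix.

If $\mathbf T$ has a local right fixed vector, then $\mathbf T^n\mathbf 1\asymp\mathbf 1$ uniformly in $n$. Summing the Neumann series gives $(1-\rho)^{-1}$.

Suppose instead that $\mathbf T$ has a local left fixed vector $\mathbf w$. Then $P(j,i)=w_iT_{ij}/w_j$ is a Markov chain on the MSs, and

$$\big((\mathbf I-\rho\mathbf T)^{-1}\mathbf 1\big)_i\asymp\sum_{n\ge0}\rho^n\sum_jP^n(j,i).\tag{8}$$

Only $O((n+1)^2)$ MSs can reach $i$ in $n$ steps. Thus (8) is $O((1-\rho)^{-3})$.

For the lower bound, we choose gains that drive the chain toward one cell. Let $\Phi(x)$ be the $\ell_1$ distance from $x$ to the origin of the torus, and write $\Phi_j=\Phi(\sigma_j)$. Give every MS in cell $y$ the gain $h_*\kappa^{\Phi(y)-\Phi(x)}$ to each neighboring BS $x$. For the downlink, reverse the sign of the exponent. These states exist because $\Omega$ is rich. In both cases,

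$$T_{ij}=B_{ij}\kappa^{\Phi_j-\Phi_i}\gamma_j,$$

where $\mathbf B$ is symmetric and equals $h_*$ between neighboring cells. Whatever the rule does, $P$ is therefore reversible, with

$$\pi_j=\frac{w_j^2}{\gamma_j}\kappa^{-2\Phi_j}\asymp\kappa^{-2\Phi_j},\qquad \pi_jP(j,i)=w_iw_jB_{ij}\kappa^{-\Phi_i-\Phi_j}.\tag{9}$$

Let $O$ be the set of MSs in the origin cell. Lemma 7 in Appendix C shows that the chain started at $j$ reaches $O$ in mean time at most $C(1+\Phi_j)$. One step from $O$ leads to $\Phi\le b$, so mean return times to $O$ are bounded. The successive visit times $\tau_0,\tau_1,\ldots$ therefore satisfy $\mathbb E_j\tau_m\le C(1+\Phi_j+m)$, after enlarging $C$.

Put $N=1/(1-\rho)$. We may assume $\rho\ge1/2$, so that $\rho^N\ge1/4$. For $\Phi_j\le N$, Jensen's inequality gives

$$\sum_n\rho^nP^n(j,O)=\sum_m\mathbb E_j\rho^{\tau_m}\ge\sum_{m\le N}\rho^{3CN}\ge4^{-3C}N.$$

For large $L$, there are at least $N^2$ such MSs $j$. Since $O$ has bounded size, (8) is at least a constant multiple of $N^3$ for some $i\in O$.

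The two rows of the table are incompatible as $\rho\to1$, so exactly one applies. ■

*Remarks:*

1) No fixed number of local load updates removes the cubic growth on the uplink. The theorem does not cover rules whose radius or parameters are retuned as $\rho\to1$.

2) The cubic growth is a cost of Pareto-optimality, not of locality alone. Consider the local assignment $\gamma_j=1/\max\{(\mathbf G\mathbf 1)_j,(\mathbf G^T\mathbf 1)_j\}$. It satisfies $\mathbf{GD}(\boldsymbol\gamma)\mathbf{G1}\preceq\mathbf{G1}$, and likewise for $\mathbf G^T$. Both of its ROT values are thus $O((1-\rho)^{-1})$.

*Corollary 1:* Let $\Omega$ be rich, finite or not.

(a) No rule is of both types.

(b) Give each cell an additional binary label. No $\rho$-optimal rule uses (1) with $\mathbf s=\mathbf 1$ whenever all labels are 0, and with $\mathbf p=\mathbf 1$ whenever all labels are 1.

(c) If $\Omega$ consists of all unlabeled one-MS states, no $\rho$-optimal rule always assigns the same SIRs to $\mathbf G$ and $\mathbf G^T$.

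*Proof:* For (a), restrict to a finite rich subset and apply Theorem 3. In (b), the rule has a type by Theorem 1. Its restriction to one of the two labels would then have both types. In (c), transposition is a local operation on configurations and exchanges the two formulas in (1). An invariant rule of either type would therefore have both. ■

## VI. Conclusion

On a planar lattice with a regular state, load-spillage is the only local alternative to assigning powers that always reaches the spectral-radius boundary. Additional rounds of communication can improve the choice of loads or powers, but cannot produce a new kind of assignment. Over finite rich state sets, the type determines which link direction has cubic worst-case ROT.

The proof requires exact optimality, and a rule that is the same in every cell and works under every labeling. It does not cover algorithms that rely on distinct cell identifiers. It also gives no explicit network size at which the dichotomy sets in. These questions remain open here, as does the necessity of the drift condition.

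## Appendix A: Proof of Lemma 2

We use Bertini's theorem in the following form [10, Theorem 3.3.1]. If a morphism from an irreducible complex variety to projective space has image of dimension at least two, then the preimage of a general hyperplane is irreducible.

Apply it to $X\mapsto[1-X^z]_{z\in\mathcal N}$ on $(\mathbb C^*)^2\setminus\{(1,1)\}$. The image has dimension two, because $(1-X_i)/(1-X_i^{-1})=-X_i$. For $h$ outside a proper algebraic set, $F_h$ is therefore a unit times a power of an irreducible polynomial. If the drift is nonzero, the gradient at $(1,1)$ is nonzero, and the power is one.

Now take the hexagonal neighborhood, and suppose that $h$ has nonzero drift and $F_h$ is reducible. As in the proof of Theorem 2, $F_h$ is a product of two real non-monomial factors. Their Newton polygons sum to the hexagon, whose edges are primitive. Hence they are two opposite triangles, or one of them is a segment.

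In the first case,

$$F_h=(a_0+a_1X_1+a_2X_2)(b_0+b_1X_1^{-1}+b_2X_2^{-1}),$$

with $a_ib_j<0$ for $i\ne j$. All the $a_i$ then have one sign, and all the $b_j$ have the other. The constant term is negative, although it equals $\sum_zh_z>0$.

In the second case, a symmetry of the hexagon lets us assume that $F_h$ vanishes identically on $X_1=t$ for some real $t\ne0$. The coefficient of $X_2$ is $-h_{e_2}-h_{e_2-e_1}/t$, which forces $t<0$. The coefficient of $X_2^0$ is then $\sum_zh_z-h_{e_1}t-h_{-e_1}/t>0$, a contradiction. ■

## Appendix B: Proof of Lemma 3

Let $\mu=\sum_za(z)z\ne0$. The open set $\Theta=\{t:\sum_za(z)e^{t\cdot z}<1\}$ contains small negative multiples of $\mu$. For $t\in\Theta$, the sum $\sum_xg(x)e^{t\cdot x}$ is a convergent geometric series. So $g$ is finite and $k*g=\delta_0$. Choosing $t,\varepsilon$ with all four points $t\pm\varepsilon e_i$ in $\Theta$ gives the exponential bound.

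Let $\psi(\xi)=\sum_za(z)e^{i\xi\cdot z}$ on $[-\pi,\pi]^2$. We have $\operatorname{Re}(1-\psi)\ge c|\xi|^2$ for some $c>0$, and $\operatorname{Im}\psi=\mu\cdot\xi+O(|\xi|^3)$. Hence $|1-\psi|\ge c'(|\mu\cdot\xi|+|\xi|^2)$, and $1/(1-\psi)$ is integrable in two dimensions.

For $0<r<1$, we have $|1-\psi|\le2|1-r\psi|$. Letting $r\to1$ and using dominated convergence identifies $g(x)$ as a Fourier coefficient of $1/(1-\psi)$. The Riemann–Lebesgue lemma gives $g(x)\to0$. ■

## Appendix C: Hitting Time Estimate

*Lemma 7:* For the chain in (9), the hitting time $\tau_0$ of $O$ satisfies $\mathbb E_j\tau_0\le C(1+\Phi_j)$, with $C$ independent of $L$.

*Proof:* We use the path method of [11]. Give each MS $i\notin O$ a parent $i'$ in a cell that differs from $\sigma_i$ by a unit vector and has $\Phi_{i'}=\Phi_i-1$. Let $f$ vanish on $O$, and put $d_i=f_i-f_{i'}$. Along the parent path from $j$ to $O$, the Cauchy–Schwarz inequality gives

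$$f_j^2\le C\kappa^{\Phi_j}\sum_{i\text{ on the path}}\kappa^{-\Phi_i}d_i^2.$$

An MS has $O((n+1)^2)$ descendants in generation $n$, and $\sum_n(n+1)^2\kappa^{-n}<\infty$. Multiplying by $\pi_j$, summing over $j$, and using (9), we obtain

$$\|f\|_\pi^2\le C\sum_{i\notin O}\kappa^{-2\Phi_i}d_i^2\le C'\sum_{i\notin O}\pi_iP(i,i')d_i^2\le C'\langle f,(I-P)f\rangle_\pi.$$

The chain killed on $O$ has a nonnegative self-adjoint kernel. Its norm equals its largest eigenvalue, which is therefore at most $1-1/C'$. Since $\sum_j\pi_j$ is bounded,

$$\Pr\nolimits_j(\tau_0>n)\le\pi_j^{-1/2}(1-1/C')^n\|\mathbf 1\|_\pi\le C\kappa^{\Phi_j}(1-1/C')^n.$$

Summing the minimum of this bound and 1 over $n$ proves the lemma. ■
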